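# Equitable Group Representations with a Few Extra Centers: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can we serve the worst-off group if we may open a few extra cluster centers? Abbasi, Bhaskara and Venkatasubramanian showed that $k/(1-\epsilon)$ centers suffice for a $2/\epsilon$ approximation to fair $k$-median, for any number of groups.

We determine the optimal ratio for every $\epsilon\le 1/5$. It is exactly $1/\epsilon$: a deterministic LP rounding achieves it, and any smaller constant is NP-hard to achieve. We also improve on $2/\epsilon$ for every other $\epsilon\in(0,1)$. For fair $k$-means and $\epsilon\le 1/108$, we show that the optimal ratio is exactly $1/\epsilon+4/(1-\epsilon)$. Finally, we improve the approximation ratio for fair facility location from $4$ to $10/3$.

## 1 Introduction

A clustering with low average cost can still place its centers far from one demographic group. To prevent this, Abbasi, Bhaskara and Venkatasubramanian [1] proposed minimizing the largest average cost of any group. With exactly $k$ centers and an unbounded number of groups, this objective is hard to approximate within any constant [4].

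In applications such as the placement of polling locations, the budget of $k$ centers often has some slack. The main theorem of [1] uses this slack: with $k/(1-\epsilon)$ centers, it serves every group at cost at most $2/\epsilon$ times the optimum for $k$ centers.

The factor $2$ comes from the filtering technique of Lin and Vitter [16]. Filtering selects points whose neighborhoods in a fractional solution are disjoint, so an unselected point may have to cross two neighborhoods to reach a center. We show that this loss can be removed entirely. We let the neighborhoods overlap, and use a maximum matching to decide which of them share a center.

### 1.1 Our contributions

Our main result (Theorem 5) is a deterministic rounding that opens at most $k/(1-\epsilon)$ centers and approximates fair $k$-median within
$$\max\{1/\epsilon,\ 6/(1+\epsilon)\}.$$
We also show that it is NP-hard to beat $\max\{1/\epsilon,\ 4/(1+\epsilon)\}$ (Theorem 2). **The optimal ratio is therefore exactly $1/\epsilon$ whenever $\epsilon\le1/5$**, that is, for up to 25% extra centers.

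A second rounding (Theorem 9) has ratio $(3+\epsilon)/(2\epsilon)$, which is below $2/\epsilon$ for all $\epsilon\in(0,1)$. The table compares the bounds.

| $\epsilon$ | $1/10$ | $1/5$ | $1/3$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| Previous ratio [1] | 20 | 10 | 6 | 4 | $8/3$ |
| Our ratio | **10** | **5** | 4.5 | 3.5 | 2.5 |
| Our hardness bound | **10** | **5** | 3 | $8/3$ | $16/7$ |

For $p$-th powers of distances, where filtering gives $2^p/\epsilon$, we find the exact threshold for all $\epsilon\le 6^{-p}/3$ (Theorem 10). We also give a $10/3$ approximation for fair facility location (Theorem 13). Improving the ratio $4$ for that problem was posed as an open problem in [1].

### 1.2 Related Work

The objective was introduced independently by Ghadiri, Samadi and Vempala [10] as socially fair clustering, and was studied earlier by Anthony et al. [2] as robust $k$-median. For $m$ groups and exactly $k$ centers, Makarychev and Vakilian [18] gave an $e^{O(p)}\log m/\log\log m$ approximation. They also extended the bi-criteria result of [1] to $p$-th powers. Ghadiri, Singh and Vempala [11] obtained ratio $(5+2\sqrt6)^p$ with $k+m$ centers, and Goyal and Jaiswal [12] obtained constant ratios in time exponential in $k$. These algorithms can be preferable when $m$ or $k$ is small. For arbitrary $m$ and $k$, the best previous ratio we know with $k/(1-\epsilon)$ centers is $2/\epsilon$.

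Recent work on ordinary $k$-median bounds the total cost [20], or the expected cost of each point [5]. Neither kind of bound controls arbitrarily many groups simultaneously.

The work closest to ours is by Harris et al. [15, Section 6], who turn a lottery over sets of $k$ centers into a single larger set that is good for every point. They obtain the filtering trade-off and note that, when there are few extra centers, it is within a factor $2$ of their lower bound. Theorem 5 closes that gap.

We use several known ideas. Greedy selection of representatives comes from [16, 21], and ordering them by a sum of two terms appears in [8, 15]. Pairing balls of half a unit of mass is central to [6, 7]. Nagarajan, Schieber and Shachnai [19] used edge covers to open centers for Euclidean $k$-supplier. Theorem 9 adapts the dual-fitting analysis of greedy set cover [9], and Theorem 13 uses random sampling with backup facilities, as in [8]. Our reduction combines the idea of choosing which points to leave closed [2, 4] with a standard set cover gadget [13].

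## 2 Fair Clustering

Let $(X,d)$ be a finite metric space, partitioned into groups $X_1,\dots,X_m$. We write $B(u,r)=\{v:d(u,v)\le r\}$, $y(A)=\sum_{v\in A}y_v$ and $x_+=\max\{x,0\}$. Throughout, $p\ge1$ is a fixed integer, all inputs and parameters are rational, $\epsilon\in(0,1)$, and
$$\kappa=1-\epsilon .$$

### 2.1 Quality of group representation

**Definition 1 (Fair clustering [1]).** The AbsError objective of a set of centers $S\subseteq X$ is
$$\max_i\ \frac1{|X_i|}\sum_{u\in X_i}d(u,S)^p .$$
Let $\mathrm{Opt}$ be its minimum over $|S|\le k$. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns at most $\beta k$ centers with objective at most $\alpha\cdot\mathrm{Opt}$.

The cases $p=1$ and $p=2$ are fair $k$-median and fair $k$-means. We treat the relative error objective of [1] in Section 3.4.

### 2.2 What extra centers cannot achieve

Define
$$\alpha_p(\epsilon)=\Big(\min_{0\le a\le 1/4}\big[(1-\epsilon)a^p+\epsilon(1-2a)^p\big]\Big)^{-1}. \tag{1}$$
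Carrying out the minimization gives
$$\alpha_1(\epsilon)=\max\Big\{\frac1\epsilon,\frac4{1+\epsilon}\Big\},\qquad
\alpha_2(\epsilon)=\begin{cases}\dfrac1\epsilon+\dfrac4{1-\epsilon},&\epsilon\le\frac15,\\[2mm] \dfrac{16}{1+3\epsilon},&\epsilon>\frac15 .\end{cases}$$

**Theorem 2.** *Fix $p$, $\epsilon$ and $\alpha<\alpha_p(\epsilon)$. Unless $\mathrm P=\mathrm{NP}$, fair clustering has no $(\alpha,1/(1-\epsilon))$-approximation.*

We use two published results.

* **Hypergraphs** (Guruswami and Lee [14]). For all integers $q,Q\ge2$ and all $\delta>0$, it is NP-hard to distinguish two cases for a $qQ$-uniform hypergraph. *Yes:* the vertices have a $q$-coloring in which every edge has at least $Q-1$ vertices of each color. *No:* every set of at least a $\delta$ fraction of the vertices contains an edge.
* **Set cover** (Bellare et al. [3]). For every constant $N$, given a set system and an integer $h$, it is NP-hard to distinguish two cases. *Yes:* some $h$ sets cover the universe. *No:* no $Nh$ sets cover it.

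*Proof of Theorem 2.* By continuity in (1), we can choose a rational $a\in(0,1/4]$, a rational $\epsilon'=j/q\in(\epsilon,1)$ and an integer $Q\ge2$ such that
$$\gamma:=\theta a^p+(1-\theta)(1-2a)^p<1/\alpha,\qquad\text{where }\theta=(1-\epsilon')(1-1/Q).$$
Choose $\delta=1/N$ so small that $1-\epsilon'+2\delta\le(1-\epsilon)(1-\delta)$.

Apply both reductions to the same formula. This gives a hypergraph on $n_0$ vertices and a set cover instance with parameter $h$, which are both Yes or both No. Take $Nh$ disjoint copies of the hypergraph and $n_0$ disjoint copies of the set system. The new hypergraph has $n=Nhn_0$ vertices and satisfies the same promise. The new set system is covered by $\delta n$ sets in the Yes case, and by no $n$ sets in the No case.

*The instance.* Create a point $o_i$ for each vertex $i$, and a point for each set $T$. Create a point $(e,i,x)$ for each edge $e$, vertex $i\in e$ and element $x$. Join $(e,i,x)$ to $o_i$ by a link of length $a$, and to each set $T\ni x$ by a link of length $1-2a$. The *cloud* of $i$ consists of $o_i$ and all the points $(e,i,x)$.

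For each pair $(e,x)$, form the group $X_{e,x}=\{(e,i,x):i\in e\}$. Let $M$ be the number of points not yet in a group. Add a separate star with $\lceil M/(\gamma-a^p)\rceil$ links of length $a$. The star and these $M$ points form one last group.

Let $d$ be the shortest-path distance, truncated at $1$. Set
$$k=\lfloor(1-\epsilon')n\rfloor+\delta n+1\le(1-\epsilon'+2\delta)n .$$

*Yes case.* Open the center of the star, the $\delta n$ sets of a cover, and the points $o_i$ for $i$ in the $q-j$ smallest color classes. These are at most $k$ centers. In $X_{e,x}$, at least a $\theta$ fraction of the points are within distance $a$ of a center, and all are within $1-2a$. The last group has average cost at most $a^p+(\gamma-a^p)$. Hence $\mathrm{Opt}\le\gamma$.

*No case.* Let $|S|\le k/(1-\epsilon)\le(1-\delta)n$. At least $\delta n$ clouds contain no center, so there is an edge $e$ none of whose clouds contains a center. There is also an element $x$ that lies in no opened set.

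Consider a point $(e,i,x)$. A path from it to another cloud uses two links of length $1-2a\ge1/2$. A path to a set $T\not\ni x$ uses at least three links, and the last has length $1-2a$. Both kinds of path have length at least $1$. Thus $X_{e,x}$ has average cost $1$.

Since $\alpha\gamma<1$, the assumed algorithm would distinguish the two cases. ∎

### 2.3 Choosing representatives

All our algorithms start with the same standard step. Each point $u$ is given a *core radius* $b_u\ge0$ and a *reach* $t_u\ge0$. We call $U_u=B(u,b_u)$ the *core* of $u$.

**Lemma 3.** *In polynomial time we can find representatives $P\subseteq X$ and a partition $\{Q_c\}_{c\in P}$ of $X$, with $c\in Q_c$, such that:*

1. *$d(c,c')>b_c+b_{c'}$ for distinct $c,c'\in P$. In particular, their cores are disjoint.*
2. *Every $u\in Q_c$ satisfies $b_c+t_c\le b_u+t_u$ and $d(u,c)\le b_u+b_c$, and*
$$B(c,t_c)\subseteq B(u,\,t_u+2b_u).$$

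*Proof.* Scan the points in nondecreasing order of $b_u+t_u$. If an existing representative $c$ has $d(u,c)\le b_u+b_c$, add $u$ to $Q_c$. Otherwise make $u$ a representative. The inclusion follows from $d(u,c)+t_c\le b_u+b_c+t_c\le 2b_u+t_u$. ∎

It therefore suffices to open a center within reach of each representative.

## 3 Approximation algorithms for fair $k$-clustering

### 3.1 Relaxation for AbsError-Fair clustering

We use the relaxation of [1]. Let $R_u=\sum_v z_{uv}\,d(u,v)^p$ be the fractional cost of $u$. The LP minimizes $\lambda$ subject to
$$\sum_v z_{uv}=1,\qquad 0\le z_{uv}\le y_v\le 1,\qquad y(X)\le k,\qquad \frac1{|X_i|}\sum_{u\in X_i}R_u\le\lambda, \tag{2}$$
for all $u$, $v$ and $i$. Its value is at most $\mathrm{Opt}$.

**Definition 4 (Faithful rounding [1]).** A set $S$ is *$\alpha$-faithful* to $(z,y)$ if $d(u,S)^p\le\alpha R_u$ for every $u\in X$.

An $\alpha$-faithful set has objective at most $\alpha\lambda$. The same holds if groups overlap or points have weights.

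**Theorem 5.** *Let $p=1$ and let $(z,y)$ be feasible for (2). For any $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm finds a set of at most $k/(1-\epsilon)$ centers that is $\alpha$-faithful, where*
$$\alpha=\max\Big\{\frac1\epsilon,\ \frac6{1+\epsilon}\Big\}.$$
*In particular, for $\epsilon\le1/5$, fair $k$-median has a $(1/\epsilon,\,1/(1-\epsilon))$-approximation.*

The proof uses two lemmas. The first gives a condition under which overlapping sets can be hit as cheaply as disjoint ones.

**Lemma 6.** *Let $\{K_c\}_{c\in P}$ be subsets of $X$. Suppose that every $D\subseteq P$ of odd size satisfies*
$$y\Big(\bigcup_{c\in D}K_c\Big)\ge\kappa\cdot\frac{|D|+1}2 . \tag{3}$$
*Then in polynomial time we can find at most $y(X)/\kappa$ points that together meet every $K_c$.*

*Proof.* By (3), each $K_c$ is nonempty. Let $G$ be the graph on $P$ in which $c$ and $c'$ are adjacent when $K_c\cap K_{c'}\neq\emptyset$. Compute a maximum matching, of size $\nu$. Open one common point for each matched pair, and one point of $K_c$ for each unmatched $c$. This opens at most $|P|-\nu$ points.

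By the Tutte–Berge formula [17], some $A\subseteq P$ satisfies $2\nu=|P|+|A|-\mathrm{odd}(G-A)$, where $\mathrm{odd}$ counts components of odd size. Hence
$$|P|-\nu=\frac{|P|-|A|+\mathrm{odd}(G-A)}2=\sum_D\Big\lceil\frac{|D|}2\Big\rceil ,$$
where $D$ ranges over the components of $G-A$.

For each component, $\bigcup_{c\in D}K_c$ has $y$-mass at least $\kappa\lceil|D|/2\rceil$. This is (3) if $|D|$ is odd. If $|D|$ is even, apply (3) to $D$ minus one vertex. The unions belonging to different components are disjoint, so $\kappa(|P|-\nu)\le y(X)$. ∎

Disjoint cores of mass $\kappa/2$ give only $\kappa|D|/2$ on the right side of (3). The second lemma uses the metric to find the missing half unit.

**Lemma 7.** *Let $c_1,\dots,c_n$ be points and $b_1,\dots,b_n\ge0$ radii, with $d(c_i,c_j)>b_i+b_j$ for $i\ne j$. Let $\mu_1,\dots,\mu_n$ be probability distributions on $X$. Suppose that each $\mu_i$ either is supported in $B(c_i,b_i)$ or satisfies $\mathbb E_{v\sim\mu_i}\,d(c_i,v)\le b_i/2$. Then*
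$$\sum_v\max_i\mu_i(v)\ge\frac{n+1}2 .$$

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. The balls $B(c_i,b_i)$ are disjoint, and by Markov's inequality each has $\mu_i$-mass at least $1/2$. If some $\mu_i$ is supported in its ball, the sum is at least $1+(n-1)/2$ and we are done.

Otherwise, every $b_i$ is positive and every $\mu_i$ has mean distance at most $b_i/2$. Order the indices so that $b_1\le b_2\le\dots\le b_n$, and let $L=b_1+b_2$. Define
$$\phi_i(v)=\Big(1-\frac{d(c_i,v)}L\Big)_+\ \ (i=1,2),\qquad \phi_i(v)=\Big(1-\frac{d(c_i,v)}{b_i}\Big)_+\ \ (i\ge3).$$

We claim that $\sum_i\phi_i(v)\le1$ for every $v$. Since $d(c_1,c_2)>L$, we have $\phi_1+\phi_2\le1$. At most one index $j\ge3$ has $\phi_j(v)>0$. Suppose there is one, and let $x=\phi_j(v)$, so that $d(c_j,v)=(1-x)b_j$. The triangle inequality gives
$$d(c_1,v)\ge b_1+xb_j\ge b_1+xb_2,\qquad d(c_2,v)\ge b_2+xb_j\ge b_2+xb_1 .$$
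Thus $\phi_1(v)\le(1-x)b_2/L$ and $\phi_2(v)\le(1-x)b_1/L$. The three values sum to at most $1$, which proves the claim.

It follows that
$$\sum_v\max_i\mu_i(v)\ \ge\ \sum_i\mathbb E_{\mu_i}\phi_i\ \ge\ \Big(1-\frac{b_1}{2L}\Big)+\Big(1-\frac{b_2}{2L}\Big)+\frac{n-2}2\ =\ \frac{n+1}2 .\qquad∎$$

*Proof of Theorem 5.* For each $u$, let $t_u$ be the smallest radius with $\sum_{v\in B(u,t_u)}z_{uv}\ge\kappa$. Take the closest $\kappa$ units of the assignment of $u$, splitting mass at distance $t_u$ if necessary. Normalize them to a probability distribution $\mu_u$. Then $\mu_u$ is supported in $B(u,t_u)$, and $\kappa\mu_u(v)\le z_{uv}\le y_v$.

Let $a_u=\mathbb E_{v\sim\mu_u}\,d(u,v)$ and set
$$b_u=\min\{t_u,\,2a_u\}.$$
Apply Lemma 3, and let $K_c$ be the support of $\mu_c$ for each $c\in P$.

*Number of centers.* If $b_c=t_c$, then $\mu_c$ is supported in $B(c,b_c)$. Otherwise its mean distance is $b_c/2$. So Lemma 7 applies to every nonempty $D\subseteq P$, and gives
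$$y\Big(\bigcup_{c\in D}K_c\Big)\ge\kappa\sum_v\max_{c\in D}\mu_c(v)\ge\kappa\cdot\frac{|D|+1}2 .$$
Lemma 6 now returns a set $S$ of at most $k/\kappa$ centers that meets every $K_c$.

*Cost.* Since $K_c\subseteq B(c,t_c)$, Lemma 3 gives, for every $u$,
$$d(u,S)\le t_u+2b_u=(t_u-b_u)+3b_u . \tag{4}$$
The remaining $\epsilon$ units of the assignment of $u$ lie at distance at least $t_u$. Therefore
$$R_u\ge\kappa a_u+\epsilon t_u\ge\frac\kappa2\,b_u+\epsilon t_u=\epsilon(t_u-b_u)+\frac{1+\epsilon}2\,b_u .$$
Both $t_u-b_u$ and $b_u$ are nonnegative. Comparing coefficients with (4) gives $d(u,S)\le\alpha R_u$. ∎

This algorithm opens only points with $y_v>0$, so it also works when centers must come from a prescribed set. It further determines the exact gap of the LP for each small number of extra centers.

**Corollary 8.** *Let $p=1$, and let $s\ge0$ be an integer with $4(s+1)\le k$. In polynomial time we can find a $\frac{k+s+1}{s+1}$-faithful set of at most $k+s$ centers. No rounding of (2) to $k+s$ centers can guarantee a smaller ratio.*

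*Proof.* Let $\epsilon=(s+1)/(k+s+1)\le1/5$. Choose $\epsilon'<\epsilon$ so that none of the ratios $d(u,v)/R_u$ with $R_u>0$ lies in $(1/\epsilon,1/\epsilon']$. Theorem 5 with $\epsilon'$ opens at most $k/(1-\epsilon')<k+s+1$ centers. By the choice of $\epsilon'$, the result is $(1/\epsilon)$-faithful.

For the lower bound we use the uniform metric, as in [1, 15]. Take $k+s+1$ singleton groups at pairwise distance $1$. Setting every $y_v=1-\epsilon$ gives LP value $\epsilon$, while any $k+s$ centers leave some group with cost $1$. ∎

### 3.2 Opening many extra centers

When $\epsilon$ is large, it helps to let more than two representatives share a center. Let $H_\ell=1+\frac12+\dots+\frac1\ell$.

**Theorem 9.** *Let $p=1$, let $\alpha>2$, and let $\ell\ge1$ be an integer. A deterministic polynomial-time algorithm rounds any feasible solution of (2) to an $\alpha$-faithful set of size at most*
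$$\Big(\frac{1+(\alpha-1)/\ell}{\alpha-2}+H_\ell-1\Big)k .$$
*In particular, fair $k$-median has a $\big(\frac{3+\epsilon}{2\epsilon},\frac1{1-\epsilon}\big)$-approximation for every $\epsilon\in(0,1)$.*

*Proof.* Let
$$g=\frac{1+(\alpha-1)/\ell}{\alpha-2},\qquad g_j=\Big(\frac1j-\frac1\ell\Big)_+\quad(j\ge1).$$
Then $\sum_jg_j=H_\ell-1$ and
$$g\,(1-2/\alpha)+g_1(1-1/\alpha)=1. \tag{5}$$
Write $F_u(x)=\sum_{v\in B(u,x)}z_{uv}$. Since $\int_0^\infty(1-F_u)=R_u$, every $r>0$ satisfies
$$\frac1r\int_0^rF_u(x)\,dx\ge1-\frac{R_u}r . \tag{6}$$

*Choosing the radii.* Let $r=\alpha R_u$, and suppose first that $r>0$. If $b$ is uniform in $[0,r/2]$, then $t=r-2b$ is uniform in $[0,r]$. By (5) and (6), the expectation of $gF_u(b)+g_1F_u(t)$ is at least $1$. So there are $b_u,t_u\ge0$ with
$$t_u+2b_u=\alpha R_u,\qquad gF_u(b_u)+g_1F_u(t_u)\ge1 .$$
We can find them by enumeration, because the expression is a step function of $b$ with $O(|X|)$ steps. If $R_u=0$, then $b_u=t_u=0$ works, by (5).

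As $F_u\le1$, for every $j\ge1$ we get
$$gF_u(b_u)+g_jF_u(t_u)\ge1-(g_1-g_j)=\frac1\ell+g_j\ge\frac1j . \tag{7}$$

*Opening centers.* Apply Lemma 3. Repeatedly open a point that lies in the largest number of balls $B(c,t_c)$, $c\in P$, not yet hit. Each ball contains its own center, so all are eventually hit. By Lemma 3, the resulting set $S$ is $\alpha$-faithful.

Let $j(c)$ be the number of balls first hit in the same step as the ball of $c$. By (7) and $z_{cv}\le y_v$,
$$|S|=\sum_{c\in P}\frac1{j(c)}\le g\sum_{c\in P}y(U_c)+\sum_vy_v\sum_{c:\,v\in B(c,t_c)}g_{j(c)} .$$
The cores are disjoint, so the first term is at most $gk$. For the second, fix $v$ and list the balls containing it from the last hit to the first. When the $i$-th ball was hit, $v$ lay in at least $i$ balls not hit earlier, so that ball has $j(c)\ge i$. The inner sum is therefore at most $\sum_ig_i=H_\ell-1$. This proves the size bound.

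For $\ell=2$ the bound is $\frac{2\alpha-1}{2\alpha-4}k$. It equals $k/(1-\epsilon)$ when $\alpha=(3+\epsilon)/(2\epsilon)$. ∎

The choice $\ell=1$ recovers the guarantee of [1], which needs $(2/\delta+1)k$ centers for ratio $2+\delta$. Taking $\ell=\lceil1+1/\delta\rceil$ reduces this to $(1/\delta+O(\log(1/\delta)))k$ as $\delta\to0$. The leading term is optimal, since Theorem 2 shows that a factor of at least $1/\delta+1/2$ is necessary.

### 3.3 Extension to $k$-means and higher powers

To match (1) for $p>1$, we replace the ball around a representative by the set of all centers that are acceptable to its whole cluster.

**Theorem 10.** *Fix $p\ge1$ and $\epsilon\le6^{-p}/3$. A deterministic polynomial-time algorithm rounds any feasible solution of (2) to an $\alpha_p(\epsilon)$-faithful set of at most $k/(1-\epsilon)$ centers. In particular, for fair $k$-means and $\epsilon\le1/108$, the ratio $1/\epsilon+4/(1-\epsilon)$ is achievable, and it is optimal unless $\mathrm P=\mathrm{NP}$.*

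*Proof.* Let $\eta=1/\alpha_p(\epsilon)$. Taking $a=0$ in (1) shows that $\eta\le\epsilon$. Put $r_u=(R_u/\eta)^{1/p}$, so that our goal is $d(u,S)\le r_u$. Each comparison below involves a constant number of algebraic numbers of bounded degree, and can be made exactly in polynomial time.

Apply Lemma 3 with $b_u=r_u/6$ and $t_u=2r_u/3$. By Markov's inequality, every core satisfies
$$y(U_u)\ge1-6^p\eta\ge2/3 .$$
For $c\in P$, define
$$K_c=\bigcap_{x\in Q_c}B(x,r_x).$$
Any set that meets every $K_c$ has the required faithfulness, so it suffices to verify (3) and apply Lemma 6.

Lemma 3 gives $U_c\subseteq B(c,t_c)\subseteq K_c$. The cores are disjoint, and $\frac23|D|\ge\frac{|D|+1}2$ when $|D|\ge3$. It remains only to prove that $y(K_c)\ge\kappa$. If $r_c=0$, then $y(U_c)\ge1$. So assume $r_c>0$.

*An extremal pair.* Choose $u,w\in Q_c$, possibly equal, to maximize $d(u,w)-r_u-r_w$. Put
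$$\Delta=d(u,w),\qquad s_u=r_w-\Delta,\qquad s_w=r_u-\Delta .$$
For $x\in Q_c$, comparison with the pair $(u,x)$ gives $d(u,x)+s_u\le r_x$. Hence $B(u,s_u)\subseteq K_c$, and likewise $B(w,s_w)\subseteq K_c$.

Comparison with the pair $(c,w)$ gives
$$r_u\le r_c+\Delta-d(c,w)\le r_c+d(u,c)\le r_c+(r_u+r_c)/6 .$$
Together with Lemma 3 and symmetry, this shows that $r_u,r_w\in[r_c,\frac75r_c]$. Also $\Delta\le(r_u+r_w+2r_c)/6$, so
$$s_u-r_u/6\ge(5r_w-2r_u-2r_c)/6\ge0 .$$
Thus $U_u\subseteq K_c$, and likewise $U_w\subseteq K_c$.

If $\Delta>(r_u+r_w)/6$, these two cores are disjoint and $y(K_c)\ge4/3$. So assume that
$$a:=\frac{\Delta}{r_u+r_w}\le\frac16 .$$
Then $\Delta\le\frac7{15}r_c$, which implies $s_u,s_w\ge\Delta$.

*The mass of $K_c$.* Suppose that $\sigma:=y(K_c)<\kappa$. Consider the probability space that gives mass $y_v$ to each $v\in K_c$ and mass $1-\sigma$ to a new outcome $*$. Define $Z_u(v)=\min\{d(u,v),s_u\}$ and $Z_u(*)=s_u$, and define $Z_w$ in the same way. Since $B(u,s_u)\subseteq K_c$,
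$$\mathbb E Z_u^p=s_u^p-\sum_{v\in X}y_v\big(s_u^p-d(u,v)^p\big)_+\le s_u^p-\sum_{v\in X}z_{uv}\big(s_u^p-d(u,v)^p\big)=R_u .$$
Likewise $\mathbb EZ_w^p\le R_w$. By Minkowski's inequality,
$$\mathbb E(Z_u+Z_w)^p\le\eta\,(r_u+r_w)^p .$$

On $K_c$ we have $Z_u+Z_w\ge\Delta$, by the triangle inequality and $s_u,s_w\ge\Delta$. At $*$ the sum equals $r_u+r_w-2\Delta$. Dividing by $(r_u+r_w)^p$, we get
$$\eta\ \ge\ \sigma a^p+(1-\sigma)(1-2a)^p\ >\ \kappa a^p+\epsilon(1-2a)^p\ \ge\ \eta .$$
The strict inequality uses $\sigma<\kappa$ and $a<1-2a$, and the last inequality is (1). This contradiction completes the proof. ∎

**Remark 11 ($k$-means for larger $\epsilon$).** Run the algorithm of Theorem 5 unchanged on a solution of (2) with $p=2$. Then (4) still holds, and $R_u\ge\epsilon t_u^2+\kappa b_u^2/4$. By Cauchy–Schwarz, the output is $\big(\frac1\epsilon+\frac{16}{1-\epsilon}\big)$-faithful for every $\epsilon$.

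A remark in [1] states that the ratio $2/\epsilon$ carries over to squared distances. The filtering argument gives $4/\epsilon$ there, and Theorem 2 shows that in general metrics $2/\epsilon$ is NP-hard to achieve when $\epsilon>1/5$.

### 3.4 Relaxation for RelError-Fair clustering

Let $p=1$, and let $\vartheta_i>0$ be the optimal $k$-median cost of $X_i$ alone. The RelError objective is $\max_i\sum_{u\in X_i}d(u,S)/\vartheta_i$. The reduction of [1] applies to any faithful rounding.

**Corollary 12.** *Given a $\rho$-approximation algorithm for $k$-median, RelError-fair clustering has a $(\rho/\epsilon,\,1/(1-\epsilon))$-approximation for every $\epsilon\le1/5$.*

*Proof.* Compute estimates $\hat\vartheta_i\in[\vartheta_i,\rho\vartheta_i]$, and replace the group constraints in (2) by $\sum_{u\in X_i}R_u\le\lambda\hat\vartheta_i$. The optimal $\lambda$ is at most the optimal RelError. Theorem 5 gives $\sum_{u\in X_i}d(u,S)\le\lambda\hat\vartheta_i/\epsilon\le(\rho/\epsilon)\lambda\vartheta_i$ for every $i$. ∎

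This halves the corresponding ratio $2\rho/\epsilon$ of [1].

## 4 Facility Location

In fair facility location [1], the clients $X$ and a set of locations $\mathcal L$ lie in a common metric space. Each $v\in\mathcal L$ has an opening cost $f_v\ge0$. We choose $S\subseteq\mathcal L$ to minimize
$$\max_i\frac1{|X_i|}\sum_{u\in X_i}d(u,S)+\frac1{|X|}\sum_{v\in S}f_v .$$
In this section balls and cores are subsets of $\mathcal L$. Lemma 3 holds unchanged.

**Theorem 13.** *Fair facility location has a deterministic polynomial-time $10/3$-approximation, for any number of groups.*

*Proof.* Solve (2) with $p=1$ and $v\in\mathcal L$, without the constraint $y(X)\le k$, and with objective $\lambda+\frac1{|X|}\sum_vf_vy_v$. It suffices to find a $\frac{10}3$-faithful set with opening cost at most $\frac{10}3\sum_vf_vy_v$.

Let $r=\frac{10}3R_u$, and define $F_u$ as in Section 3.2. If $r>0$ and $b$ is uniform in $[0,r/3]$, then (6) gives
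$$\mathbb E\big[F_u(b)+2F_u(r-2b)\big]=\frac3r\int_0^rF_u\ge\frac{21}{10}.$$
So we can find $0\le b_u\le t_u$ with $t_u+2b_u=r$ and $F_u(b_u)+2F_u(t_u)\ge21/10$. If $r=0$, take $b_u=t_u=0$. By convexity of $x\mapsto10^{-x}$ on $[0,1]$,
$$10^{-F_u(t_u)}\le\tfrac1{10}+\tfrac9{10}\big(1-F_u(t_u)\big)\le\tfrac1{10}+2\big(1-F_u(t_u)\big)\le F_u(b_u). \tag{8}$$

Apply Lemma 3. Open each location $v$ independently with probability $\min\{1,\frac73y_v\}$. Then, for each representative $c$ whose ball $B(c,t_c)$ contains no sampled location, open the cheapest location in $U_c\subseteq B(c,t_c)$. By Lemma 3, the result is always $\frac{10}3$-faithful.

Since $7/3>\ln10$, the sample misses $B(c,t_c)$ with probability at most $10^{-F_c(t_c)}$. By (8), this is at most $y(U_c)$. The cheapest location in $U_c$ costs at most $\sum_{v\in U_c}f_vy_v/y(U_c)$. The cores are disjoint, so the expected cost of the second stage is at most $\sum_vf_vy_v$. The first stage costs at most $\frac73\sum_vf_vy_v$ in expectation.

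Finally, the expected sum of the two stages' costs can be computed exactly after fixing any of the random choices. The method of conditional expectations therefore makes the algorithm deterministic. ∎

## 5 Conclusion

We have determined the best polynomial-time ratio for fair $k$-median with up to 25% extra centers, and for every power of the distance when $\epsilon$ is sufficiently small. In these ranges the natural LP gives the optimal ratio, even with a separate guarantee for every point.

For $k$-median with $\epsilon>1/5$, our algorithms improve the previous ratio but do not match our lower bound. The remaining gap is at most a factor $3/2$. We conjecture that $\max\{1/\epsilon,\,4/(1+\epsilon)\}$ is achievable for all $\epsilon$. We also do not know whether $10/3$ is optimal for fair facility location.
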